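\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\mbf}{\mathbf{m}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\DTV}{\mathtt{D}_{\mathtt{TV}}}
\newcommand{\DHel}{\mathtt{D}_{\mathtt{H}}}
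\allowdisplaybreaks

\title{Sample-Optimal UCB-type Algorithms for Learning Predictive State Representations with $\tilde O(rH)$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive state representations (PSRs) describe a broad class of partially observable decision problems that can be learned from polynomially many episodes. The most sample-efficient algorithms for PSRs search a confidence set of models or maintain a distribution over the model class. The PSR-UCB algorithm of Huang, Liang and Yang needs only maximum likelihood estimation (MLE) and planning, but its sample complexity bound is larger by a polynomial of high degree and grows with the number of core tests. This paper closes that gap. We introduce an upper confidence bound (UCB) that clips the Lipschitz constant of the optimistic value function. For a $\gamma$-well-conditioned PSR with rank $r$, horizon $H$ and $Q_A$ core action sequences, our algorithm uses $\tilde O(r|\Ac|H^2Q_A^2\beta/(\gamma^2\epsilon^2))$ episodes, where $\beta$ is the logarithmic size of the model class. This is optimal up to logarithmic factors. The last fitted model is $\epsilon$-accurate under every policy, and its greedy policy is $\epsilon$-optimal. The model class is accessed only through $\tilde O(rH)$ ordinary MLE calls. Each clipped planning step reduces to one exact planning call in an auxiliary known model, and takes polynomial time without a planning oracle when $r$ is constant. A variant that only maximizes a bonus in the fitted model, as PSR-UCB does, also improves the earlier bound and does not depend on the number of core tests.
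\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of reinforcement learning (RL), the current observation does not determine the state of the environment, and the agent must act on its whole history. Such problems include partially observable Markov decision processes (POMDPs), and in the worst case they require exponentially many episodes. Predictive state representations (PSRs) \citep{littman} provide a structure under which learning becomes possible: every history is summarized by the probabilities of a fixed set of future events, called core tests. Polynomially many episodes suffice when these summaries have low rank and determine the future in a stable way \citep{zhan,liu23,chen23a,zhong}.

Two kinds of algorithms are known. The first kind works with the entire model class, through optimistic search, posterior sampling, or a minimax problem over models. The best bound of this kind is due to \citet{chen23a}. The second kind is represented by PSR-UCB \citep{huang24}, which fits one model by maximum likelihood estimation (MLE) and plans in it with an upper confidence bound (UCB). It also certifies that its last model is accurate. Table~\ref{tab:compare} shows the price paid for these advantages. The bound for PSR-UCB scales as $H^4Q_A^6/\gamma^6$ instead of $H^2Q_A^2/\gamma^2$. It is also linear in the number $d$ of core tests, which for POMDPs is typically at least the number of observations. For fully observed low-rank Markov decision processes (MDPs), the analogous gap was recently closed by \citet{huangcheng}. We study the question for PSRs:

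\smallskip
{\it Q: Can a UCB-type algorithm, which sees the model class only through MLE and has a last-iterate guarantee, learn PSRs with optimal sample complexity?}
\smallskip

The difficulty is that errors are amplified twice. A small error in a fitted prediction feature can grow by a factor of order $Q_A/\gamma$ as it passes through the fitted dynamics. A later bonus then charges for the possibility that it grows by this factor again. The greedy policy may therefore pursue uncertainty that exists only in the fitted model.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Result & Access to the class & Planning & Episodes, divided by $\beta/\epsilon^2$\\
\midrule
\citet{chen23a} & search or posterior & over the class & $r|\Ac|H^2Q_A^2/\gamma^2$\\
\citet{huang24} & constrained MLE & bonus & $(r+Q_A^2H/\gamma^2)\,rd|\Ac|^2H^3Q_A^4/\gamma^4$\\
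Theorem~\ref{thm:main} & $\tilde O(rH)$ MLE calls & clipped bonus & $r|\Ac|H^2Q_A^2/\gamma^2$\\
Theorem~\ref{thm:bonus} & $\tilde O(rH)$ MLE calls & bonus & $r|\Ac|H^4Q_A^4/\gamma^4$\\
\bottomrule
\end{tabular}
\caption{Learning $\gamma$-well-conditioned PSRs. Logarithmic factors are omitted.}\label{tab:compare}
\end{table}

\medskip\noindent\textbf{Main Contributions:} We answer the question affirmatively.
\begin{itemize}
\item We propose Clipped PSR-UCB. It confines the linear pieces of the optimistic value function to a box of radius $3/\gamma$, which preserves optimism and prevents the second amplification. It has both guarantees of Theorem~1 of \citet{huang24}, with a sample complexity smaller by the factor $(r+Q_A^2H/\gamma^2)\,d|\Ac|HQ_A^2/\gamma^2$, up to logarithms (Theorem~\ref{thm:main}). The rate equals that of \citet{chen23a}. Our contribution is to attain it without any search or posterior over the model class. For completeness, we also verify that the rate is optimal up to logarithms.
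\item The algorithm runs for $\tilde O(rH)$ rounds, so the number of MLE calls depends only logarithmically on $1/\epsilon$, $1/\gamma$, $|\Ac|$ and $Q_A$. The bound for PSR-UCB is polynomial in each of them. We also remove its minimum-probability constraint on the MLE.
\item Clipped planning is a different subroutine from bonus maximization, and we give two implementations of it (Proposition~\ref{prop:compute}). If the planner may only maximize a bonus in the fitted model, we still improve the bound of \citet{huang24} by a factor of at least $d|\Ac|Q_A^2/\gamma^2$, up to logarithms (Theorem~\ref{thm:bonus}).
\item Technically, we show that every bounded Bellman backup has nearly the same residual norm in the fitted model as in the true model. This dimension-free comparison gives both the validity of the UCB and the progress of exploration.
\end{itemize}

\section{Related Work}

{\bf Learning MDPs and POMDPs.}
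For low-rank MDPs, bonuses built from MLE features were developed by \citet{repucb}, \citet{raffle} and \citet{optac}. The last two works truncate the \emph{value} of the optimistic value function, whereas we truncate its slope. \citet{huangcheng} obtain near-optimal rates with an MLE oracle. Their radius is defined through bounded test functions so that it can be analyzed in the true feature space, which is close in spirit to our comparison lemma. Their method uses observed Markov states and returns a mixture policy for a known reward. For POMDPs, \citet{liu22} study revealing conditions and \citet{guo} give a UCB-type algorithm under low-rank and decodability assumptions. \citet{chen23b} prove lower bounds by combining combination locks with distribution testing. Our lower bound adapts their approach.

\smallskip\noindent{\bf Learning PSRs.}
\citet{zhan}, \citet{liu23}, \citet{chen23a} and \citet{zhong} establish polynomial sample complexity using confidence sets, posterior sampling, or the estimation-to-decisions method. \citet{chen23a} also estimate the model under all policies. \citet{uehara22} represent values by functions of short futures and optimize over a version space of such functions. The closest work is \citet{huang24}. We take from it the setting and the outline of the algorithm: explore with core action sequences, fit one model, maximize a reward-free UCB, and stop when the UCB is small.

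\smallskip\noindent{\bf Optimistic planning.}
Our value vectors are the $\alpha$-vectors of \citet{smallwood}. Perturbing Bellman backups inside an ellipsoid, subject to a norm constraint on the result, is an idea of \citet{zanette20,zanette21} for MDPs with known linear features. The duality between such perturbations and bonuses is studied by \citet{neu}. Bonuses that are quadratic in the confidence width were used for reward-free exploration by \citet{menard}. We combine these ideas in a setting where the features are learned and depend on the whole history.

\section{Preliminaries}\label{sec:pre}

{\bf Problem Setting.}
An episode has $H$ steps, with observations in a finite set $\Oc$ and actions in a finite set $\Ac$. We write $\tau_h=(o_1,a_1,\dots,o_h,a_h)$ for a history and $\omega_h=(o_{h+1},a_{h+1},\dots,o_H,a_H)$ for a future. The history $\tau_0$ is empty. In a model $\theta$, let $\Pb_\theta(\tau_h)$ be the probability of the observations in $\tau_h$ when its actions are played. For a history-dependent policy $\pi$, put $\pi(\tau_h)=\prod_{t\le h}\pi(a_t|\tau_{t-1},o_t)$, and define $\pi(\omega_h|\tau_h)$ likewise. The trajectory law is $\Pb^\pi_\theta(\tau_h)=\pi(\tau_h)\Pb_\theta(\tau_h)$, with expectation $\Eb_\theta^\pi$. The value of a trajectory reward $R$ is $V^\pi_{\theta,R}=\Eb^\pi_\theta[R(\tau_H)]$. The agent interacts with an unknown model $\theta^*$ and seeks an $\epsilon$-optimal policy for a known reward $R$ with values in $[0,1]$.

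\smallskip\noindent{\bf Predictive State Representation (PSR).}
A test at step $h$ is an initial segment $q=(o_{h+1},a_{h+1},\dots,o_{h+m},a_{h+m})$ of a future, with $0\le m\le H-h$. The agent knows sets $\Qc_h$ of core tests. Let $\Qc_h^A$ be the set of their action sequences, and put $d_h=|\Qc_h|$, $d=\max_hd_h$ and $Q_A=\max_h|\Qc_h^A|$. Let $\psi(\tau_h)\in\Rb^{d_h}$ have coordinates $\Pb_\theta(\tau_h,q)$ for $q\in\Qc_h$. A PSR consists of matrices $\Mbf_h(o,a)\in\Rb^{d_h\times d_{h-1}}$ such that
\[
\psi(\tau_h)=\Mbf_h(o_h,a_h)\psi(\tau_{h-1}).
\]
We let $\Qc_0$ and $\Qc_H$ contain only the empty test. This loses no generality, because an initial vector can be absorbed into $\Mbf_1$ and a final vector into $\Mbf_H$. In particular, the initial predictive state need not be known.

Put $\mbf(\omega_h)^\top=\Mbf_H(o_H,a_H)\cdots\Mbf_{h+1}(o_{h+1},a_{h+1})$, so that $\Pb_\theta(\tau_h,\omega_h)=\mbf(\omega_h)^\top\psi(\tau_h)$. Fix an action $a_0$, and let $\phi_h$ be the sum of $\mbf(\omega_h)$ over the futures whose actions all equal $a_0$. Then $\phi_h^\top\psi(\tau_h)=\Pb_\theta(\tau_h)$. The prediction feature is $\bar\psi(\tau_h)=\psi(\tau_h)/\Pb_\theta(\tau_h)$, and is zero if $\Pb_\theta(\tau_h)=0$. Let $\Xc_h$ be the span of the prediction features at step $h$. The rank of the PSR is $\max_h\dim\Xc_h$.

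\begin{assumption}[$\gamma$-well-conditioned PSRs]\label{ass}
The agent knows a class $\Theta\ni\theta^*$ of PSRs with core tests $\{\Qc_h\}$ and rank at most $r$. Every $\theta\in\Theta$ satisfies
\[
N_h(x):=\max_{\pi,\tau_h}\sum_{\omega_h}\pi(\omega_h|\tau_h)\,|\mbf(\omega_h)^\top x|\le\frac{\|x\|_1}{\gamma}\qquad\text{for all }0\le h\le H,\ x\in\Rb^{d_h}.
\]
\end{assumption}
This is the condition used by \citet{huang24}. The case $h=H$ gives $\gamma\le1$.

\smallskip\noindent{\bf Notations.}
Stars and hats mark objects of the true and the fitted model. We write $\|x\|_U^2=x^\top Ux$, $\DTV(P,P')=\sum_y|P(y)-P'(y)|$ and $\DHel^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. Neither distance carries a factor $1/2$.

\section{Online Learning for Predictive State Representations}

This section presents Clipped PSR-UCB and its guarantees. The algorithm has three ingredients: (a) exploration in batches, followed by ordinary MLE, (b) a bonus that is quadratic in the confidence width, and (c) clipping of the value vectors during planning.

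\subsection{Algorithm}

The pseudo-code is in Algorithm~\ref{alg}. Its parameters are a batch size $n$, a margin $\beta$, an accuracy $\eta$, a slack $\zeta$ and a clipping level $L$.

\smallskip\noindent{\bf Exploration.}
For $0\le h<H$, the experiment $\nu_h(\pi)$ follows $\pi$ for $h$ steps and then tosses a fair coin. On heads it plays a uniformly drawn sequence from $\Qc_h^A$. On tails it plays a uniformly drawn sequence from $\Ac\times\Qc_{h+1}^A$. Any remaining actions are $a_0$. The outcome consists of the coin, the drawn sequence and the trajectory, and we denote its law by $\Pb_\theta^{\nu_h(\pi)}$. In round $k$, each experiment $\nu_h(\pi^k)$ is run $n$ times.

\smallskip\noindent{\bf Model estimation.}
Let $\mathcal D^k$ contain all trajectories from rounds $1,\dots,k$. We take any $\hat\theta^k\in\Theta$ with
\begin{equation}\label{eq:mle}
\sum_{\tau_H\in\mathcal D^k}\log\Pb_{\hat\theta^k}(\tau_H)\ge\sup_{\theta\in\Theta}\sum_{\tau_H\in\mathcal D^k}\log\Pb_\theta(\tau_H)-\beta .
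\end{equation}
This is the only step that uses $\Theta$. We drop the index $k$ from fitted objects when the round is clear.

\smallskip\noindent{\bf Design of the clipped UCB.}
The value of a fixed continuation policy is linear in the prediction feature. We design the UCB in terms of the vectors that represent these linear functions.

\begin{definition}[Backups and plans]
A \emph{backup} at step $h<H$ is a triple $B=(v,p,(v_{o,a})_{o,a})$, where $v\in\Rb^{d_h}$, $v_{o,a}\in\Rb^{d_{h+1}}$, and each $p(\cdot|o)$ is a distribution on $\Ac$. It has \emph{level} $L$ if $v$ and all $v_{o,a}$ have $\ell_\infty$ norm at most $L$. Its \emph{residual} in a model $\theta$ is
\[
\rho_\theta(B)=v-\sum_{o,a}p(a|o)\,\Mbf_{h+1}(o,a)^\top v_{o,a}.
\]
A \emph{plan} $(\pi,v)$ is a policy together with a vector $v(\tau_h)\in\Rb^{d_h}$ for every history, with $v(\tau_H)=0$. Its backup at $\tau_h$ is $B(\tau_h)=\big(v(\tau_h),\pi(\cdot|\tau_h,\cdot),(v(\tau_h,o,a))_{o,a}\big)$. Its \emph{value} is the scalar $v(\tau_0)$.
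\end{definition}

The residuals allowed in round $k$ are determined by the fitted covariance of the past policies. For $s\ge0$, define
\begin{align}
\hat U_h&=\sum_{j\le k}\Eb^{\pi^j}_{\hat\theta^k}\big[\bar{\hat\psi}(\tau_h)\bar{\hat\psi}(\tau_h)^\top\big],\nonumber\\
\Rc_h(s)&=\Big\{\rho\in\Rb^{d_h}:\ \|\rho+c\,\hat\phi_h\|_{\hat U_h}\le\sqrt{\eta c}+s\ \text{ for some }c\in[0,\eta]\Big\}.\label{eq:R}
\end{align}
The set $\Rc_h(s)$ is closed and convex and contains $0$. Membership in it depends only on the linear function that $\rho$ defines on $\hat\Xc_h$. A plan is \emph{$s$-feasible} if, for every history $\tau_h$ with $h<H$, the backup $B(\tau_h)$ has level $L$ and $\hat\rho(B(\tau_h))\in\Rc_h(s)$. Our UCB is
\[
W^k=\max\{v(\tau_0):\ (\pi,v)\text{ is a }0\text{-feasible plan}\}.
\]

The following dual description explains the name, although our proofs do not use it. The support function $b_h$ of $\Rc_h(0)$ is a bonus. It equals $\frac\eta4\|x\|^2_{\hat U_h^\dagger}$ at every fitted feature $x$ in the range of $\hat U_h$ with $\|x\|_{\hat U_h^\dagger}\le2$. By convex duality, $W^k=W_0(1)$, where $W_H=0$ and
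\begin{equation}\label{eq:vi}
\widetilde W_h(y)=b_h(y)+\sum_o\max_aW_{h+1}\big(\hat\Mbf_{h+1}(o,a)y\big),\qquad
W_h(x)=\inf_y\big\{\widetilde W_h(y)+L\|x-y\|_1\big\}.
\end{equation}
The first equation is ordinary optimistic value iteration. The second replaces the result by its largest $L$-Lipschitz minorant.

\smallskip\noindent{\bf Greedy policy and termination.}
The algorithm computes an approximately optimal plan. If its value is small, the current model is accurate and the algorithm stops. Otherwise the policy of that plan collects the next batch.

\begin{algorithm}[ht]
\caption{Clipped PSR-UCB}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $K,n,\beta,\eta,\zeta,L$ and an arbitrary policy $\pi^1$.
\For{$k=1,\dots,K$}
\State Run $\nu_h(\pi^k)$ for $n$ episodes, for each $h=0,\dots,H-1$.
\State Fit $\hat\theta^k$ according to \eqref{eq:mle}.
\State Find a $\zeta$-feasible plan $(\pi^{k+1},v)$ whose value $\widehat W^k$ is at least $W^k-\eta$.\label{line:plan}
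\State {\bf if} $\widehat W^k\le4\eta$ {\bf then break}
\EndFor
\State {\bf Output:} the last fitted model $\theta^\epsilon$ and $\bar\pi\in\arg\max_\pi V^\pi_{\theta^\epsilon,R}$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf A variant with an ordinary bonus.}
Let $\Gc_h$ be the set of fitted residuals of all backups of level $2/\gamma$ at step $h$. It is a polytope, as the substitution $y_{o,a}=p(a|o)v_{o,a}$ shows. Define
\begin{equation}\label{eq:bonus}
\hat b^k(\tau_H)=\sum_{h=0}^{H-1}\ \max_{\rho\in\Gc_h\cap\Rc_h(0)}\rho^\top\bar{\hat\psi}(\tau_h).
\end{equation}
Each term is the value of a convex program of polynomial size and lies in $[0,4Q_A/\gamma]$. The \emph{bonus variant} replaces Line~\ref{line:plan} by choosing an $\eta$-optimal policy $\pi^{k+1}$ for the reward $\hat b^k$ in $\hat\theta^k$ and setting $\widehat W^k=V^{\pi^{k+1}}_{\hat\theta^k,\hat b^k}$. Up to rescaling the reward, this is the planning oracle of PSR-UCB.

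\begin{remark}[Reward-free learning and other estimators]
The reward is used only in the output step. Moreover, \eqref{eq:mle} can be replaced by any estimator with values in $\Theta$ that satisfies the Hellinger bound of Proposition~\ref{prop:mle}.
\end{remark}

\subsection{Theoretical Results}

Following \citet{liu23} and \citet{huang24}, we measure the size of $\Theta$ by a net of upper brackets.

\begin{definition}[Optimistic net]
$\bar\Theta_\varepsilon$ is a smallest set of nonnegative functions of $\tau_H$ with the following property. For each $\theta\in\Theta$, some $\bar\Pb\in\bar\Theta_\varepsilon$ satisfies $\bar\Pb\ge\Pb_\theta$ and $\sum_{\tau_H}\pi(\tau_H)(\bar\Pb-\Pb_\theta)(\tau_H)\le\varepsilon$ for all $\pi$.
\end{definition}

Given $\epsilon,\delta\in(0,1)$ and $L\ge1$, set
\begin{equation}\label{eq:param}
\eta=\frac\epsilon6,\quad\zeta=\frac\eta H,\quad\sigma=3\sqrt{|\Ac|}\,Q_AL,\quad
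K=\Big\lceil4rH\log_2\frac{2rH\sigma}\eta\Big\rceil,\quad n=\Big\lceil\frac{54\sigma^2\beta}{\eta^2}\Big\rceil,
\end{equation}
where $\beta$ is any number with $\beta\ge1+\log(|\bar\Theta_{1/T}|/\delta)$ for $T=KHn$. For a finite class, $\beta=1+\log(|\Theta|/\delta)$ is admissible.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with $L=3/\gamma$ and the parameters \eqref{eq:param}. With probability at least $1-\delta$, its stopping condition is met within $K=O\big(rH\log\frac{2rH|\Ac|Q_A}{\gamma\epsilon}\big)$ rounds, and its outputs satisfy
\begin{equation}\label{eq:goal}
\max_\pi V^\pi_{\theta^*,R}-V^{\bar\pi}_{\theta^*,R}\le\epsilon
\qquad\text{and}\qquad
\max_\pi\DTV\big(\Pb^\pi_{\theta^\epsilon},\Pb^\pi_{\theta^*}\big)\le\epsilon .
\end{equation}
The number of episodes is
\[
O\left(\frac{r|\Ac|H^2Q_A^2\,\beta}{\gamma^2\epsilon^2}\,\log\frac{2rH|\Ac|Q_A}{\gamma\epsilon}\right).
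\]
\end{theorem}

We note three features of Theorem~\ref{thm:main}. {\bf First,} $d$ and $|\Oc|$ enter only through $\beta$, and there is no burn-in term. {\bf Second,} the guarantee concerns the last fitted model, and the exploration policy changes only $\tilde O(rH)$ times. {\bf Third,} Line~\ref{line:plan} involves one fitted model and never refers to $\Theta$. The next proposition describes its cost. Here ``polynomial'' refers to $r,d,|\Oc|,|\Ac|,H,1/\gamma,1/\epsilon,\log(1/\delta)$ and the bit length of the fitted matrices and parameters, which we take to be rational.

\begin{proposition}[Computation]\label{prop:compute}
After simulating polynomially many trajectories in $\hat\theta^k$, Line~\ref{line:plan} can be carried out, with failure probability at most $\delta/K$, in either of the following ways.
\begin{enumerate}
\item[(a)] By one call to an exact planning oracle, for a known rank-one model of polynomial size and a trajectory reward computable in polynomial time.
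\item[(b)] Without any oracle, by $(2dHK/(\gamma\epsilon))^{O(r)}$ convex programs, each of size $(2dHK/(\gamma\epsilon))^{O(r)}$ times a polynomial.
\end{enumerate}
\end{proposition}

Thus $\tilde O(rH)$ calls to MLE and planning oracles, with polynomial additional work, suffice for Theorem~\ref{thm:main} with $2\delta$ in place of $\delta$. Part (a) is a formal reduction. It needs an exact oracle and applies it to an auxiliary model, so we do not propose it as a practical planner.

\smallskip\noindent{\it Proof Sketch of Theorem~\ref{thm:main}.}
{\bf (a) Comparison of residuals.} The residual of a backup, evaluated at a prediction feature, is the conditional mean of a statistic that does not depend on the model. Clipping bounds the second moment of this statistic. The MLE guarantee then shows that the fitted and true residual norms are close.
{\bf (b) Validity of the UCB.} The difference between the true and fitted value vectors of any policy is, after a small shift, a feasible plan. Hence $W^k+\eta$ bounds the total variation error.
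{\bf (c) Progress.} By (a), any feasible plan also has small residual norms in the true model. If its value exceeds $4\eta$, its policy must visit poorly covered true features, and the product of the true covariance determinants doubles. This can happen only $\tilde O(rH)$ times. Appendix~\ref{app:main} contains the full proof.

\smallskip
The same argument applies when the planner is only allowed to maximize a bonus in the fitted model.

\begin{theorem}\label{thm:bonus}
Under Assumption~\ref{ass}, run the bonus variant with $L=4HQ_A/\gamma^2$ in \eqref{eq:param}. With probability at least $1-\delta$, it stops within $\tilde O(rH)$ rounds and its outputs satisfy \eqref{eq:goal}. It uses $\tilde O\big(r|\Ac|H^4Q_A^4\beta/(\gamma^4\epsilon^2)\big)$ episodes.
\end{theorem}

The clipping set can be adapted to the problem. Consider POMDPs with $S$ latent states. For $1\le h<H$, let $\Qc_h$ contain all tests of length $\min\{m,H-h\}$ whose last action is $a_0$, and let $\Gbf_h$ be the matrix of their probabilities given the latent state $s_{h+1}$. We call the POMDP $m$-step $\alpha$-revealing, with $\alpha\le1$, if the $S$-th singular value of every $\Gbf_h$ is at least $\alpha$. This is the setting of Corollary~1 of \citet{huang24}, which gives an unspecified polynomial bound. We obtain the rate that \citet{chen23a} achieve by working with the whole class.

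\begin{corollary}\label{cor}
Let $\Theta\ni\theta^*$ consist of $m$-step $\alpha$-revealing POMDPs with $S$ states. Measure the level of a backup in the Euclidean norm, and use $r=S$, $L=3\sqrt S/\alpha$ and $\sigma=3|\Ac|^{m/2}L$. Then Algorithm~\ref{alg} achieves \eqref{eq:goal} with probability at least $1-\delta$, using $\tilde O(SH)$ rounds and $\tilde O\big(S^2|\Ac|^mH^2\beta/(\alpha^2\epsilon^2)\big)$ episodes.
\end{corollary}

Finally, unrestricted access to the class improves on Theorem~\ref{thm:main} by at most logarithmic factors in the worst case.

\begin{proposition}[Optimality]\label{prop:lower}
There are absolute constants $c_0,C_0>0$ for which the following holds. Let $r\ge8$, $|\Ac|\ge3$, $Q_A\ge1$ and $N\ge3$ be integers, let $\gamma\le1/3$ and $\epsilon\le1/4$, and put $\ell=\lceil\log_2(r|\Ac|HQ_A\log N/(\gamma\epsilon))\rceil$. Suppose $\min\{H,\log N\}\ge C_0\ell$. Then there are a known reward and a class of at most $N$ models satisfying Assumption~\ref{ass} such that any algorithm returning an $\epsilon$-optimal policy with probability at least $3/4$ in every model needs at least
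\[
c_0\,\frac{r|\Ac|H^2Q_A^2\log N}{\gamma^2\epsilon^2\ell^2}
\]
episodes in the worst case.
\end{proposition}

\section{Conclusion}

We showed that a UCB-type algorithm can learn well-conditioned PSRs with optimal sample complexity, up to logarithms, from $\tilde O(rH)$ MLE calls and with a last-iterate guarantee. The main step is to clip the Lipschitz constant of the optimistic value function, so that uncertainty in the fitted model corresponds to uncertainty in the true one. For a planner that can only maximize a bonus in the fitted model, our bound improves on the earlier one but remains a factor $H^2Q_A^2/\gamma^2$ above the optimum. Whether this factor can be removed is left open.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Properties of PSRs}

This section collects the facts about PSRs that the analysis uses. Prediction features have entries in $[0,1]$. Distinct tests with the same action sequence are disjoint events, so $\|\bar\psi(\tau_h)\|_1\le Q_A$. The definitions also give
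\begin{equation}\label{eq:filter}
\Mbf_{h+1}(o,a)\bar\psi(\tau_h)=\Pb_\theta(o|\tau_h)\,\bar\psi(\tau_h,o,a).
\end{equation}
Hence $\Mbf_{h+1}(o,a)\Xc_h\subset\Xc_{h+1}$, and for every decision rule $p$,
\begin{equation}\label{eq:mass}
\sum_{o,a}p(a|o)\,\phi_{h+1}^\top\Mbf_{h+1}(o,a)x=\phi_h^\top x\qquad(x\in\Xc_h).
\end{equation}

\begin{proposition}\label{prop:psr}
The following hold for each $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] For any policy $\pi$ and vectors $v(\tau_h)$, with $v(\tau_H)$ not necessarily zero,
\[
v(\tau_0)-\Eb^\pi_\theta[v(\tau_H)]=\sum_{h=0}^{H-1}\Eb^\pi_\theta\big[\rho_\theta(B(\tau_h))^\top\bar\psi(\tau_h)\big].
\]
\item[(b)] For a policy $\pi$ and a function $f(\tau_H)\in[-1,1]$, define the value vectors
\[
v_\theta(\tau_h)=\sum_{\omega_h}\pi(\omega_h|\tau_h)f(\tau_h,\omega_h)\,\mbf(\omega_h).
\]
Their backups have zero residual in $\theta$, and $v_\theta(\tau_H)=f(\tau_H)$ and $v_\theta(\tau_0)=\Eb^\pi_\theta[f]$. Both $|v_\theta(\tau_h)^\top x|$ and $|\phi_h^\top x|$ are at most $N_h(x)$ for all $x$. In particular, $\|v_\theta(\tau_h)\|_\infty\le1/\gamma$ and $\|\phi_h\|_\infty\le1/\gamma$.
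\item[(c)] For all $x$, $N_h(x)=\sum_o\max_aN_{h+1}(\Mbf_{h+1}(o,a)x)$. If $B$ has level $L$ and $x\in\Xc_h$, then $|\rho_\theta(B)^\top x|\le2LQ_AN_h(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Put $F_h=\sum_{\tau_h}\pi(\tau_h)v(\tau_h)^\top\psi(\tau_h)$. The $h$-th summand equals $F_h-F_{h+1}$.

(b) Splitting off the first observation and action of $\omega_h$ shows that the residuals vanish. The other claims follow from the definitions of $\mbf$, $\phi_h$ and $N_h$, and from Assumption~\ref{ass}.

(c) The recursion holds because the action and the continuation policy can be optimized separately after each first observation. Next let $x\in\Xc_h$ and $\mathbf a\in\Qc_h^A$, and extend $\mathbf a$ to length $H-h$ with the action $a_0$. For a core test $q$ with actions $\mathbf a$, the coordinate $[x]_q$ is the sum of $\mbf(\omega_h)^\top x$ over the futures that begin with $q$ and use the extended sequence. This holds for $x=\psi(\tau_h)$, and so on $\Xc_h$ by linearity. The sum of $|[x]_q|$ over these tests is therefore at most $N_h(x)$. Thus $\|x\|_1\le Q_AN_h(x)$. Applying this at steps $h$ and $h+1$ gives
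\[
|\rho_\theta(B)^\top x|\le L\|x\|_1+L\sum_{o,a}p(a|o)\|\Mbf_{h+1}(o,a)x\|_1\le2LQ_AN_h(x).\qedhere
\]
\end{proof}

We also need the standard representation of a POMDP as a PSR \citep{liu23,chen23a}.

\begin{proposition}\label{prop:pomdp}
Consider a POMDP with at most $S$ states at each step. For $1\le h<H$, suppose the matrix $\Gbf_h$ of core test probabilities given $s_{h+1}$ has a left inverse $\Gbf_h^+$. Then the POMDP is a PSR of rank at most $S$, with $N_h(x)\le\|\Gbf_h^+x\|_1$ for $1\le h<H$ and $N_0(x)=N_H(x)=|x|$.
\end{proposition}
\begin{proof}
Let $\mathbf T_h(o,a)$ have as its $(s',s)$ entry the probability of emitting $o$ from $s$, times the probability of moving from $s$ to $s'$ under $a$. Let $\Gbf_0^+$ be the initial state distribution and let $\Gbf_H=\mathbf 1^\top$. Set $\Mbf_h(o,a)=\Gbf_h\mathbf T_h(o,a)\Gbf_{h-1}^+$. The inner factors cancel in products, so $\Mbf_h\cdots\Mbf_1=\Gbf_h\mathbf T_h\cdots\mathbf T_1\Gbf_0^+=\psi(\tau_h)$. Similarly, $\mbf(\omega_h)^\top x=\sum_s\Pb(\omega_h|s_{h+1}=s)[\Gbf_h^+x]_s$. The bound follows because $\sum_{\omega_h}\pi(\omega_h|\tau_h)\Pb(\omega_h|s)=1$.
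\end{proof}

\section{General MLE Analysis}

We need only the usual Hellinger guarantee for MLE \citep{geer}, and include its proof to fix the constants. Define
\[
(\Delta_h^k)^2=\sum_{j\le k}\DHel^2\big(\Pb_{\hat\theta^k}^{\nu_h(\pi^j)},\Pb_{\theta^*}^{\nu_h(\pi^j)}\big).
\]

\begin{proposition}\label{prop:mle}
There is an event $\Ec$ of probability at least $1-\delta$ on which $n\sum_{h<H}(\Delta_h^k)^2\le6\beta$ in every round $k$.
\end{proposition}
\begin{proof}
Let $P_t^*$ be the conditional law of the outcome $y_t$ of episode $t$ given the past. For $\bar\Pb\in\bar\Theta_{1/T}$, let $\bar P_t$ be the measure obtained from $P_t^*$ by replacing the factor $\Pb_{\theta^*}(\tau_H)$ with $\bar\Pb(\tau_H)$. Its mass is at most $1+1/T$. Hence
\[
\sum_y\sqrt{\bar P_t(y)P_t^*(y)}\le1+\frac1{2T}-\frac12\DHel^2(\bar P_t,P_t^*)\le\exp\Big(\frac1{2T}-\frac12\DHel^2(\bar P_t,P_t^*)\Big).
\]
The running product of $\sqrt{\bar P_t(y_t)/P_t^*(y_t)}\,\exp\big(\frac12\DHel^2(\bar P_t,P_t^*)-\frac1{2T}\big)$ is therefore a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$, for all $\bar\Pb$ and all $t'\le T$,
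\[
\sum_{t\le t'}\DHel^2(\bar P_t,P_t^*)\le\sum_{t\le t'}\log\frac{P_t^*(y_t)}{\bar P_t(y_t)}+1+2(\beta-1).
\]
Take $t'=kHn$ and let $\bar\Pb$ be a bracket of $\hat\theta^k$. By \eqref{eq:mle}, the right side is at most $3\beta-1$. The fitted outcome law $\hat P_t$ satisfies $\DHel^2(\hat P_t,\bar P_t)\le\DTV(\hat P_t,\bar P_t)\le1/T$. The triangle inequality for $\DHel$ now gives $\sum_{t\le t'}\DHel^2(\hat P_t,P_t^*)\le2(3\beta-1)+2=6\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (for Clipped PSR-UCB)}\label{app:main}

The proof has three steps. {\bf Step 1} compares residuals in the fitted and true models. {\bf Step 2} shows that the UCB is valid. {\bf Step 3} bounds the number of rounds. All three hold for every $L\ge3/\gamma$ with the parameters \eqref{eq:param}. In round $k$, write
\[
e_h=3\sigma\Delta_h^k,\qquad U_h=\sum_{j\le k}\Eb^{\pi^j}_{\theta^*}\big[\bar\psi^*(\tau_h)\bar\psi^*(\tau_h)^\top\big].
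\]
On the event $\Ec$, the choice of $n$ gives
\begin{equation}\label{eq:budget}
\sum_{h<H}e_h^2\le54\sigma^2\beta/n\le\eta^2 .
\end{equation}

\subsection{Step 1: Estimation Guarantee}

The following lemma is deterministic. It therefore applies to backups chosen after seeing the data, and needs no union bound over them.

\begin{lemma}[Comparison of residuals]\label{lem:compare}
Let $B$ be a backup of level $L$ at step $h$, and let $c\in[0,1]$. Put $\hat w=\hat\rho(B)+c\hat\phi_h$ and $w^*=\rho^*(B)+c\phi_h^*$. Then
\[
\big|\,\|\hat w\|_{\hat U_h}-\|w^*\|_{U_h}\big|\le e_h,\qquad\text{and}\qquad|w^{*\top}\bar\psi^*(\tau_h)|\le\sigma\ \text{ for all }\tau_h.
\]
\end{lemma}
\begin{proof}
Write $B=(v,p,(v_{o,a}))$. We define a statistic $Z$ of the outcome of $\nu_h(\pi)$.
\begin{itemize}
\item On heads, the drawn sequence and the resulting observations form a test $q$ at step $h$. Set $Z=2|\Qc_h^A|\,[v]_q$.
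\item On tails, with drawn sequence $(a,\mathbf a)$, let $o=o_{h+1}$. The sequence $\mathbf a$ and the later observations form a test $q$ at step $h+1$. Set $Z=-2|\Ac||\Qc_{h+1}^A|\,p(a|o)[v_{o,a}]_q$.
\end{itemize}
In both cases $Z=0$ if $q$ is not a core test. The statistic does not depend on the model. In any $\theta\in\Theta$ and at any history of positive probability, \eqref{eq:filter} gives
\begin{align}
\Eb_\theta[Z|\tau_h]&=v^\top\bar\psi(\tau_h)-\sum_{o,a}p(a|o)\Pb_\theta(o|\tau_h)\,v_{o,a}^\top\bar\psi(\tau_h,o,a)=\rho_\theta(B)^\top\bar\psi(\tau_h),\nonumber\\
\Eb_\theta[Z^2|\tau_h]&\le2Q_A\sum_q[\bar\psi(\tau_h)]_q[v]_q^2+2|\Ac|Q_A\sum_{o,a}p(a|o)^2\,\Pb_\theta(o|\tau_h)\sum_q[\bar\psi(\tau_h,o,a)]_q[v_{o,a}]_q^2.\label{eq:second}
\end{align}
Each sum over $q$ is at most $Q_AL^2$, and $\sum_ap(a|o)^2\le1$. So $\Eb_\theta[Z^2|\tau_h]\le4|\Ac|Q_A^2L^2$, and hence $\Eb_\theta[(Z+c)^2|\tau_h]\le\sigma^2$.

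The conditional means of $Z+c$ in the two models are $\hat g(\tau_h)=\hat w^\top\bar{\hat\psi}(\tau_h)$ and $g^*(\tau_h)=w^{*\top}\bar\psi^*(\tau_h)$. Jensen's inequality gives the second claim. Apply Lemma~\ref{lem:cond} to each experiment $\nu_h(\pi^j)$, conditioning on $\tau_h$, and sum over $j$:
\[
\sum_{j\le k}\sum_{\tau_h}\Big(\sqrt{\Pb^{\pi^j}_{\hat\theta^k}(\tau_h)}\,\hat g(\tau_h)-\sqrt{\Pb^{\pi^j}_{\theta^*}(\tau_h)}\,g^*(\tau_h)\Big)^2\le9\sigma^2(\Delta_h^k)^2=e_h^2 .
\]
The two arrays being compared have Euclidean norms $\|\hat w\|_{\hat U_h}$ and $\|w^*\|_{U_h}$. The first claim follows from the triangle inequality.
\end{proof}

\subsection{Step 2: UCB for Total Variation Distance}

\begin{lemma}\label{lem:ucb}
On $\Ec$, in every round $k$ and for every policy $\pi$, we have $\DTV(\Pb^\pi_{\hat\theta^k},\Pb^\pi_{\theta^*})\le W^k+\eta$.
\end{lemma}
\begin{proof}
Let $f=\operatorname{sgn}(\Pb_{\theta^*}-\Pb_{\hat\theta^k})$. Let $v^*$ and $\hat v$ be the value vectors of $(\pi,f)$ in the two models, as in Proposition~\ref{prop:psr}(b), and let $B^*(\tau_h)$ be the backups of $v^*$. These have level $1/\gamma$ and zero true residual. Lemma~\ref{lem:compare} with $c=0$ gives $\|\hat\rho(B^*(\tau_h))\|_{\hat U_h}\le e_h$.

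Put $c_h=e_h^2/\eta$ and $C_h=\sum_{t=h}^{H-1}c_t$. By \eqref{eq:budget}, $c_h\le C_h\le\eta$. Since $e_h=\sqrt{\eta c_h}$, taking $c=c_h$ in \eqref{eq:R} shows that
\begin{equation}\label{eq:member}
\hat\rho(B^*(\tau_h))-c_h\hat\phi_h\in\Rc_h(0).
\end{equation}
Now define
\[
v(\tau_h)=v^*(\tau_h)-\hat v(\tau_h)-C_h\hat\phi_h .
\]
Then $v(\tau_H)=0$ and $\|v(\tau_h)\|_\infty\le3/\gamma$. The backups of $\hat v$ have zero fitted residual. By \eqref{eq:mass}, the fitted residual of $v$ at $\tau_h$ therefore agrees on $\hat\Xc_h$ with the vector in \eqref{eq:member}. So $(\pi,v)$ is a $0$-feasible plan. Its value is
\[
\Eb^\pi_{\theta^*}[f]-\Eb^\pi_{\hat\theta^k}[f]-\sum_{t<H}c_t\ \ge\ \DTV(\Pb^\pi_{\hat\theta^k},\Pb^\pi_{\theta^*})-\eta.\qedhere
\]
\end{proof}

\subsection{Step 3: Bounding the Number of Rounds}

We express the true features in a barycentric spanner \citep{awerbuch}. Let $r_h=\dim\Xc_h^*\le r$. Choose $r_h$ true prediction features that span a parallelepiped of largest volume, and let $X_h$ have them as columns. By Cramer's rule, $\bar\psi^*(\tau_h)=X_hz(\tau_h)$ with $z(\tau_h)\in[-1,1]^{r_h}$. Define
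\[
\lambda=\frac{3\eta^2}{rH\sigma^2},\qquad\Sigma_h^\pi=\Eb^\pi_{\theta^*}[z(\tau_h)z(\tau_h)^\top],\qquad\Lambda_h^k=\lambda I+\sum_{j\le k}\Sigma_h^{\pi^j}.
\]
These objects appear only in the analysis.

\begin{lemma}\label{lem:progress}
On $\Ec$, every plan $(\pi,v)$ that is $\zeta$-feasible in round $k$ satisfies
\[
v(\tau_0)\le3\eta+\frac{3\eta}4\sum_{h<H}\operatorname{tr}\big((\Lambda_h^k)^{-1}\Sigma_h^\pi\big).
\]
\end{lemma}
\begin{proof}
Fix $\tau_h$ and write $B=B(\tau_h)$. Choose $c\in[0,\eta]$ as in \eqref{eq:R} for $\hat\rho(B)$, and put $w=\rho^*(B)+c\phi_h^*$. Lemma~\ref{lem:compare} gives $\|w\|_{U_h}\le\sqrt{\eta c}+\zeta+e_h$ and $\|X_h^\top w\|_\infty\le\sigma$. Hence
\[
\|X_h^\top w\|^2_{\Lambda_h^k}=\|w\|_{U_h}^2+\lambda\|X_h^\top w\|_2^2\le3(\eta c+\zeta^2+e_h^2)+\lambda r\sigma^2\le3\eta c+3e_h^2+\frac{6\eta^2}H .
\]
If $\Pb_{\theta^*}(\tau_h)>0$, then $\phi_h^{*\top}\bar\psi^*(\tau_h)=1$, and so
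\begin{align*}
\rho^*(B)^\top\bar\psi^*(\tau_h)=(X_h^\top w)^\top z(\tau_h)-c
&\le\frac{\|X_h^\top w\|^2_{\Lambda_h^k}}{3\eta}+\frac{3\eta}4\|z(\tau_h)\|^2_{(\Lambda_h^k)^{-1}}-c\\
&\le\frac{e_h^2}\eta+\frac{2\eta}H+\frac{3\eta}4\|z(\tau_h)\|^2_{(\Lambda_h^k)^{-1}} .
\end{align*}
The number $c$, which may depend on $\tau_h$, has cancelled. Substitute this bound into Proposition~\ref{prop:psr}(a) for $\theta^*$, and use $v(\tau_H)=0$ and \eqref{eq:budget}.
\end{proof}

The next lemma is a batched form of the usual determinant argument \citep{abbasi}.

\begin{lemma}\label{lem:rounds}
On $\Ec$, it is impossible that for every $k=1,\dots,K$, the policy $\pi^{k+1}$ belongs to a plan that is $\zeta$-feasible in round $k$ and has value greater than $4\eta$.
\end{lemma}
\begin{proof}
Suppose otherwise. By Lemma~\ref{lem:progress}, in each round the numbers $t_h=\operatorname{tr}((\Lambda_h^k)^{-1}\Sigma_h^{\pi^{k+1}})$ have sum greater than $1$. Since $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$,
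\[
\prod_{h<H}\frac{\det\Lambda_h^{k+1}}{\det\Lambda_h^k}\ge\prod_{h<H}(1+t_h)\ge2 .
\]
On the other hand, $\det\Lambda_h^1\ge\lambda^{r_h}$. The diagonal entries of $\Lambda_h^{K+1}$ are at most $\lambda+K+1$, so $\det\Lambda_h^{K+1}\le(\lambda+K+1)^{r_h}$. Therefore
\[
2^K\le\big(1+(K+1)/\lambda\big)^{rH}.
\]
Put $y=(2rH\sigma/\eta)^2=12rH/\lambda$, so that $K=\lceil2rH\log_2y\rceil$. Since $\lambda\le1$,
\[
1+\frac{K+1}\lambda\le\frac{K+2}\lambda\le\frac{5rH\log_2y}\lambda<y^2 .
\]
This gives $2^K<y^{2rH}\le2^K$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on $\Ec$. By Lemma~\ref{lem:rounds}, some round $k\le K$ has $\widehat W^k\le4\eta$. In the first such round, $W^k\le5\eta$. Lemma~\ref{lem:ucb} gives $\DTV(\Pb^\pi_{\theta^\epsilon},\Pb^\pi_{\theta^*})\le6\eta=\epsilon$ for every $\pi$. Since $R\in[0,1]$, the values of any policy in the two models differ by at most $\epsilon/2$. Hence $\bar\pi$ is $\epsilon$-optimal. The number of episodes is at most $KHn$, and $\sigma^2=81|\Ac|Q_A^2/\gamma^2$ gives the stated bound.
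\end{proof}

\subsection{Proof of Corollary~\ref{cor} (for POMDPs)}

\begin{proof}
Apply Proposition~\ref{prop:pomdp} with the pseudo-inverses of the matrices $\Gbf_h$. The rank is at most $S$, we have $Q_A\le|\Ac|^{m-1}$, and $N_h(x)\le\sqrt S\|x\|_2/\alpha$ for all $h$. The norm defining the level was used in two places.

First, it bounded the sums over $q$ in \eqref{eq:second}. Feature entries lie in $[0,1]$, so each sum is now at most $L^2$. Thus $\Eb_\theta[Z^2|\tau_h]\le4|\Ac|^mL^2$, and Lemma~\ref{lem:compare} holds with $\sigma=3|\Ac|^{m/2}L$.

Second, Lemma~\ref{lem:ucb} needs each of $v^*$, $\hat v$ and $\hat\phi_h$ to have norm at most $L/3$. By Proposition~\ref{prop:psr}(b), their Euclidean norms are at most $\sqrt S/\alpha=L/3$.

The rest of the proof is unchanged, and $KHn=\tilde O(SH^2\sigma^2\beta/\epsilon^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bonus} (for the Bonus Variant)}\label{app:bonus}

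\begin{proof}
We prove the theorem with $\Gc_h\cap\Rc_h(0)$ in \eqref{eq:bonus} replaced by any compact set $\mathcal C_h$ such that
\[
\Gc_h\cap\Rc_h(0)\subset\mathcal C_h\subset\Gc_h\cap\Rc_h(\zeta).
\]
This allows $\hat U_h$ to be estimated by simulation, as in Appendix~\ref{app:compute}. Work on $\Ec$.

\smallskip\noindent{\bf Step 1: the bonus is a valid UCB.}
Use the notation from the proof of Lemma~\ref{lem:ucb}. The vector in \eqref{eq:member} is the fitted residual of the backup obtained from $B^*(\tau_h)$ by subtracting $c_h\hat\phi_h$ from its first vector. That backup has level $2/\gamma$, so the vector lies in $\mathcal C_h$. Proposition~\ref{prop:psr}(a), applied to $v^*$ in the fitted model, gives
\begin{equation}\label{eq:ucb2}
\DTV(\Pb^\pi_{\hat\theta^k},\Pb^\pi_{\theta^*})=\sum_{h<H}\Eb^\pi_{\hat\theta^k}\big[\hat\rho(B^*(\tau_h))^\top\bar{\hat\psi}(\tau_h)\big]\le V^\pi_{\hat\theta^k,\hat b^k}+\eta .
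\end{equation}

\noindent{\bf Step 2: every policy $\pi$ belongs to a $\zeta$-feasible plan of value $V^\pi_{\hat\theta^k,\hat b^k}$.}
For each history, let $\rho(\tau_h)$ maximize $\rho^\top\bar{\hat\psi}(\tau_h)$ over $\mathcal C_h$. Define $u(\tau_H)=0$ and
\[
u(\tau_h)=\rho(\tau_h)+\sum_{o,a}\pi(a|\tau_h,o)\,\hat\Mbf_{h+1}(o,a)^\top u(\tau_h,o,a).
\]
By Proposition~\ref{prop:psr}(a), $u(\tau_0)=V^\pi_{\hat\theta^k,\hat b^k}$. Since $\rho(\tau_h)\in\Gc_h$, Proposition~\ref{prop:psr}(c) and backward induction give, for all $x\in\hat\Xc_h$,
\[
|u(\tau_h)^\top x|\le(H-h)\frac{4Q_A}\gamma\hat N_h(x)\le\frac{4HQ_A}{\gamma^2}\|x\|_1=L\|x\|_1 .
\]
By the Hahn--Banach theorem, some $v(\tau_h)$ with $\|v(\tau_h)\|_\infty\le L$ defines the same linear function on $\hat\Xc_h$ as $u(\tau_h)$. Because $\hat\Mbf_{h+1}(o,a)\hat\Xc_h\subset\hat\Xc_{h+1}$, the fitted residual of $v$ at $\tau_h$ agrees with $\rho(\tau_h)$ on $\hat\Xc_h$. So $(\pi,v)$ is $\zeta$-feasible, and $v(\tau_0)=u(\tau_0)$.

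\smallskip\noindent{\bf Step 3: conclusion.}
By Step 2 and Lemma~\ref{lem:rounds}, the variant stops within $K$ rounds. At that time $\max_\pi V^\pi_{\hat\theta^k,\hat b^k}\le5\eta$, and \eqref{eq:ucb2} gives \eqref{eq:goal} as before. The bound on $KHn$ follows from $\sigma^2=144|\Ac|H^2Q_A^4/\gamma^4$.
\end{proof}

\section{Proof of Proposition~\ref{prop:compute} (Computation)}\label{app:compute}

\begin{proof}
{\bf Estimating the covariance.}
Let $\tilde U_h$ estimate $\hat U_h$ by averaging over trajectories of $\pi^1,\dots,\pi^k$ simulated in $\hat\theta^k$. Both matrices have range in $\hat\Xc_h$. Let $w=\hat\rho(B)+c\hat\phi_h$, where $B$ has level $L$ and $c\in[0,\eta]$. For $x\in\hat\Xc_h$, Proposition~\ref{prop:psr} gives
\[
|w^\top x|\le3LQ_A\hat N_h(x)\le3LQ_A\sqrt d\,\|x\|_2/\gamma .
\]
Hence $\big|\|w\|_{\tilde U_h}-\|w\|_{\hat U_h}\big|\le\zeta/4$ for all such $w$ once $\|\tilde U_h-\hat U_h\|_{\rm op}\le\big(\gamma\zeta/(12LQ_A\sqrt d)\big)^2$. Feature entries lie in $[0,1]$, so by Hoeffding's inequality polynomially many simulations ensure this for all $h$ with probability at least $1-\delta/K$.

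Say that $(B,c)$ \emph{passes} if $B$ has level $L$, $c\in[0,\eta]$, and
\begin{equation}\label{eq:pass}
\|\hat\rho(B)+c\hat\phi_h\|_{\tilde U_h}\le\sqrt{\eta c}+\zeta/2 .
\end{equation}
A passing pair has $\hat\rho(B)\in\Rc_h(\zeta)$, even if \eqref{eq:pass} is enforced only up to a numerical error $\zeta/4$.

Conversely, fix an optimal $0$-feasible plan, together with a number $c$ as in \eqref{eq:R} for each of its backups. Suppose we round these so that the level remains $L$, each $c$ stays in $[0,\eta]$ and does not decrease, and $(\hat\rho(B)+c\hat\phi_h)^\top x$ changes by at most $\zeta/(4\sqrt K)$ at each fitted feature $x$. The $\hat U_h$-norm then changes by at most $\zeta/4$, so every rounded pair passes.

\smallskip\noindent{\bf (a)}
Let $\xi=1/\lceil20|\Ac|Q_AL\sqrt K/\zeta\rceil$. Round all vector entries toward zero to multiples of $\xi$. Round each $p(\cdot|o)$ to a distribution with entries in $\xi\mathbb Z$, with $\ell_1$ error at most $2|\Ac|\xi$. Round $c$ up to a multiple of $\eta\xi$. By \eqref{eq:filter}, the change at a fitted feature is at most $(2Q_A+2|\Ac|Q_AL+1)\xi\le\zeta/(4\sqrt K)$. So some plan on this grid passes everywhere and has value at least $W^k-\xi\ge W^k-\eta$. Each of its backups has a description of polynomial length.

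We encode the search for the best such plan as a game against nature, in the manner of \citet{pt}. Using binary actions, the agent first writes down $v(\tau_0)$, which becomes the current vector. Then, for $h=0,\dots,H-1$, it writes down $(p,(v_{o,a}),c)$ on the grid. These complete the current vector to a backup. The environment announces a uniformly random pair $(o,a)$, and $v_{o,a}$ becomes the current vector. A fixed dummy observation is shown during writing. Observations do not depend on the history, so this model has rank one.

Put $\kappa=\frac12(|\Oc||\Ac|)^{-H}$. The reward is $0$ if a written pair is malformed or does not pass, or if a vector at step $H$ is nonzero. Otherwise it is $1-\kappa+\kappa\,(v(\tau_0)+L)/(2L)$. It is computable in polynomial time. The zero plan earns at least $1-\kappa$, whereas a deterministic policy that fails on any observation sequence earns at most $1-2\kappa$. An optimal deterministic policy therefore describes a grid plan of largest value among those that pass everywhere. We execute the plan by giving that policy the actual pairs $(o,a)$ and drawing actions from the rules $p$ it writes.

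\smallskip\noindent{\bf (b)}
Let $\xi=\zeta/(8\sqrt K)$. Compute orthonormal bases of the spaces $\hat\Xc_h=\sum_{o,a}\hat\Mbf_h(o,a)\hat\Xc_{h-1}$. In these coordinates, the projection of the box $[-L,L]^{d_h}$ lies in a cube of side $2L\sqrt d$ and dimension at most $r$. Partition the cube into cells of side $\xi/(Q_A\sqrt r)$. For each cell, find by linear programming a point of the box that projects into it, if there is one. These points form a set $\Gamma_h$ of size $(2dHK/(\gamma\epsilon))^{O(r)}$. For every $v$ in the box, some $g\in\Gamma_h$ satisfies $|(v-g)^\top x|\le\xi$ at all fitted features $x$.

Set $\Gamma'_H=\{0\}$. For $h=H-1,\dots,0$, keep $g\in\Gamma_h$ in $\Gamma_h'$ if there are $c\in[0,\eta]$ and distributions $p_g(\cdot,\cdot|o)$ on $\Ac\times\Gamma'_{h+1}$ such that
\[
\rho_g=g-\sum_{o,a,g'}p_g(a,g'|o)\,\hat\Mbf_{h+1}(o,a)^\top g'
\]
satisfies \eqref{eq:pass} in place of $\hat\rho(B)$. This is a convex program. Averaging over $g'$ shows that $\rho_g$ is the residual of a backup of level $L$, so $\rho_g\in\Rc_h(\zeta)$. Replacing the vectors of the optimal plan by their net points changes each residual by at most $2\xi=\zeta/(4\sqrt K)$ at a fitted feature. By backward induction, all these net points are kept. Hence the largest element of $\Gamma_0'$ is at least $W^k-\eta$.

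Consider the controller that starts with this element as its memory. With memory $g$ and observation $o$, it draws $(a,g')\sim p_g(\cdot,\cdot|o)$, plays $a$ and stores $g'$. Let $\mu_{\tau_h}$ be the conditional law of its memory given $\tau_h$, which is updated by Bayes' rule using only the controller. After an action of probability zero, choose any law on $\Gamma_h'$. Let $\pi$ be the induced policy and let $v(\tau_h)=\sum_g\mu_{\tau_h}(g)\,g$. Then
\[
\pi(a|\tau_h,o)\,v(\tau_h,o,a)=\sum_{g,g'}\mu_{\tau_h}(g)\,p_g(a,g'|o)\,g'.
\]
So the fitted residual at $\tau_h$ is $\sum_g\mu_{\tau_h}(g)\rho_g$, which lies in $\Rc_h(\zeta)$ by convexity. Thus $(\pi,v)$ is the required plan.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower} (Optimality)}

The construction repeats a weakly revealing combination lock, of the kind used by \citet{chen23b}, many times within an episode. Inspecting a lock prevents any further informative observation in that episode.

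\begin{proof}
Put
\[
b=\lfloor\log_2r\rfloor-1,\quad I=2^b|\Ac|,\quad m=2\ell,\quad J=\lfloor\sqrt N\rfloor,\quad D=\Big\lfloor\frac H{8\ell}\Big\rfloor,\quad p=\frac{4\epsilon}D,\quad\kappa=\frac{3\gamma}{Q_A}.
\]
Models are indexed by $(i,w,j)\in[I]\times\{0,1\}^m\times[J]$. For large $C_0$, we have $D\ge1$, $J\ge16$ and $I2^mJ\le N$. Three of the actions are named $0$, $1$ and \emph{probe}.

\smallskip\noindent{\bf Step 1: the models.}
An episode contains $D$ blocks, each of length $b+1+m\le3\ell$. In the first $b$ steps of a block, the agent descends an observed binary tree, where any action other than $1$ counts as $0$. It then takes one action at the leaf. The leaf and this action form its \emph{choice}, an element of $[I]$. If the choice is $i$, the next state is \emph{good} with probability $p$. In all other cases it is \emph{bad}.

There follow $m$ lock steps, in which good and bad both emit the symbol \emph{lock}. At lock step $t$, good stays good under the action $w_t$ and becomes bad under any other action except probe. Bad stays bad under all actions except probe. After the last lock step, good moves to an observed absorbing state \emph{win}. Bad moves to the next block, or to an observed absorbing state \emph{dead} after the last block. The reward is $1$ if $o_H$ is win, and $0$ otherwise.

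Probing at a lock step leads to one of two signal states, and then to dead. The signal state emits $z\in\{\pm1\}^J$. Its law is uniform if the probed state was bad, and has density $1+\kappa z_j$ with respect to the uniform law if it was good.

\smallskip\noindent{\bf Step 2: Assumption~\ref{ass} holds.}
Each step has at most $2^b+4\le r$ states. For $1\le h\le H/2$, take $Q_A$ distinct action sequences, each consisting of probe followed by $\ell$ bits, and let $\Qc_h$ contain all tests with these actions. For each state $s$ at step $h+1$, define a function $f_s$ of the test as follows.
\begin{itemize}
\item For an observed state $s$, let $f_s=\mathbf 1\{o_{h+1}=s\}$.
\item For the good and bad signal states, use $z_j/\kappa$ and $1-z_j/\kappa$ respectively if $o_{h+1}$ is a signal $z$, and $0$ otherwise.
\item For good and bad, use the same two expressions if $o_{h+1}$ is lock and $o_{h+2}$ is a signal $z$, and $0$ otherwise.
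\end{itemize}
Under each core action sequence, $\Eb[f_s|s_{h+1}=s']=\mathbf 1\{s=s'\}$. So the matrix with entries $f_s(q)/Q_A$ is a left inverse of $\Gbf_h$. Its $\ell_1\to\ell_1$ norm is at most $(1+2/\kappa)/Q_A\le1/\gamma$. For $H/2<h<H$, only win and dead remain, and tests of length one with a fixed action identify them. Proposition~\ref{prop:pomdp} now applies.

\smallskip\noindent{\bf Step 3: near-optimal policies.}
The optimal value is at least $1-(1-p)^D\ge2\epsilon$. Let $\Eb_0$ refer to the null model, in which good is never entered. Let $F_{i,w}$ count the blocks of an episode that are completed with choice $i$ and lock actions $w$. A history with no probe and no win is at least as likely in the null model as in model $(i,w,j)$. The value of $\pi$ in model $(i,w,j)$ is therefore at most $p\,\Eb_0^\pi[F_{i,w}]$. An $\epsilon$-optimal policy must have $\Eb_0^\pi[F_{i,w}]\ge D/4$. Since $\sum_{i,w}F_{i,w}\le D$, any one policy meets this condition for at most four pairs $(i,w)$.

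\smallskip\noindent{\bf Step 4: coupling with the null model.}
Put $\mu=p\kappa$ and $n_0=\lfloor\log J/(2\mu^2)\rfloor$. Suppose an algorithm uses $T_0\le I\log J/(16\mu^2)$ episodes. Fix $(i,w)$ and draw $j$ uniformly. The observed process differs from the null process in only two ways. A probe made after choice $i$ and a prefix of $w$ returns a signal with density $1+\mu z_j$. A block completed with $(i,w)$ is won with probability $p$. Given $j$, all these outcomes are independent and can be drawn in advance.

The $\chi^2$ divergence between the law of the first $n_0$ such signals, averaged over $j$, and the uniform law is
\[
\frac1{J^2}\sum_{j,j'}\big(1+\mu^2\mathbf 1\{j=j'\}\big)^{n_0}-1\le\frac{e^{n_0\mu^2}}J\le J^{-1/2}.
\]
The two lists of signals can thus be coupled to agree except with probability $\frac12J^{-1/4}\le\frac14$. When they agree, the two runs of the algorithm coincide unless the null run makes more than $n_0$ probes after choice $i$, or one of its blocks completed with $(i,w)$ is marked as a win.

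The null run contains at most $T_0$ probes and $DT_0$ completed blocks. Averaged over $(i,w)$, the first exception has probability at most $T_0/(I(n_0+1))\le1/8$ by Markov's inequality. The second has probability at most
\[
\frac{pDT_0}{I2^m}\le\frac{\log J}{16\mu^22^m}\le\frac1{16},
\]
because $pD\le1$ and $2^m\ge(HQ_A\log N/(\gamma\epsilon))^2$. By Step 3, the output of the null run can be $\epsilon$-optimal for at most a fraction $4/(I2^m)\le1/16$ of the pairs. The average success probability is therefore at most $\frac14+\frac18+\frac1{16}+\frac1{16}=\frac12$.

A successful algorithm thus needs more than $I\log J/(16\mu^2)$ episodes. The claim follows from $I\ge r|\Ac|/4$, $\mu=12\epsilon\gamma/(DQ_A)$ and $D\ge H/(16\ell)$.
\end{proof}

\section{Auxiliary Lemma}

The following lemma compares conditional means under two laws. It requires neither a lower bound on the marginal probabilities nor a pointwise bound on the statistic.

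\begin{lemma}\label{lem:cond}
Let $P$ and $P'$ be laws of a pair $(X,Y)$ on a finite set. Suppose $Z=Z(X,Y)$ satisfies $\Eb[Z^2|X]\le\sigma^2$ almost surely under both laws. Let $g(x)$ and $g'(x)$ be its conditional means given $X=x$, set to zero where they are undefined. Then
\[
\sum_x\Big(\sqrt{P(x)}\,g(x)-\sqrt{P'(x)}\,g'(x)\Big)^2\le9\sigma^2\,\DHel^2(P,P').
\]
\end{lemma}
\begin{proof}
Fix $x$. Let $u=\sqrt{P(x,\cdot)}$ and $u'=\sqrt{P'(x,\cdot)}$, with Euclidean norms $a=\sqrt{P(x)}$ and $a'=\sqrt{P'(x)}$. By symmetry assume $a\ge a'$, and assume $a>0$, since otherwise the term vanishes. The Cauchy--Schwarz inequality gives
\[
|a^2g-a'^2g'|=\Big|\sum_yZ(x,y)\,(u_y+u'_y)(u_y-u'_y)\Big|\le\sigma(a+a')\|u-u'\|_2\le2a\sigma\|u-u'\|_2 .
\]
Moreover,
\[
ag-a'g'=\frac{a^2g-a'^2g'}a+\frac{a'}a\,g'\,(a'-a).
\]
Since $|g'|\le\sigma$ and $|a-a'|\le\|u-u'\|_2$, we obtain $|ag-a'g'|\le3\sigma\|u-u'\|_2$. Squaring and summing over $x$ completes the proof.
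\end{proof}

\end{document}
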